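# A Sharp Threshold for Cross-Validation in Compressive Covariance Sensing via Quadratic Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—Quadratic sampling estimates a sparse $d\times d$ covariance matrix from $m$ rank-one measurements of one sample covariance matrix. Nonconvex estimators for this model are analyzed at a theoretical penalty level but tuned by cross-validation, although the training and validation measurements share the same sampling error. We determine when this tuning works. In the Gaussian model with $s$ nonzero entries, $n$ samples and noise variance $\sigma^2$, there is a sharp threshold $m_{\rm cv}$, equal to an explicit constant times $(2d^2+n\sigma^2)/\log(d^2/s)$. Below it, the cross-validated estimator attains the oracle rate with no logarithmic loss. Above it, almost all selected entries are false, and the squared error is inflated by a factor of at least $(d^2/s)^{1-m_{\rm cv}/m-o(1)}$. This exponent is exact when $m=O(m_{\rm cv})$. Additional measurements can therefore make the estimate polynomially worse while the compression ratio still tends to zero. We also prove that validating least-squares refits restores the oracle rate throughout the regime $m=o(d^2)$.**

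***Index Terms*—Covariance sensing, quadratic measurements, cross-validation, nonconvex penalty, oracle rate, phase transition.**

## I. Introduction

Compressive covariance sensing replaces a long data stream by a short list of averaged energies. In the quadratic model, each energy is a noisy value of $\boldsymbol a^\top\mathbf S\boldsymbol a$, where $\mathbf S$ is the sample covariance matrix and $\boldsymbol a$ is a sensing vector [2]. Wang and Zhao [1] estimate a sparse population covariance $\boldsymbol\Sigma^*$ from such data. They combine least squares with a log-determinant barrier and a nonconvex penalty [3], [4], and compute the estimate by multistage convex relaxation [5], [6]. Their theory fixes the order of the penalty level, whereas their experiments select it by five-fold cross-validation.

The folds are not described in [1]. The samples are not stored, however, so the measurements are the only data that can be split. A held-out measurement probes the same matrix $\mathbf S$ as the training measurements. Validation therefore rewards closeness to the dense matrix $\mathbf S$ rather than to $\boldsymbol\Sigma^*$. This is clearly harmful when the measurements determine $\mathbf S$. Under strong compression, one might expect the sampling error to act as independent noise. We ask: *for how many measurements does cross-validation deliver the oracle rate?*

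For independent observations, cross-validation of sparse estimators is best understood for the Lasso. Chetverikov, Liao and Chernozhukov [7] obtain the usual Lasso rate up to an additional logarithmic factor. Miolane and Montanari [8] treat the proportional regime. In compressed sensing, held-out measurements are known to estimate the distance to the measured signal [9], [10], which here is $\mathbf S$. Noise that enters before strong compression is nearly equivalent to amplified white noise [11]. That correlated errors can mislead cross-validation is classical in smoothing [12], and bias corrections are studied in [13]. To our knowledge, neither an oracle guarantee nor a failure threshold was known for a cross-validated nonconvex estimator in the present model.

### A. Contributions

- We prove that the estimator of [1], tuned by $K$-fold cross-validation and recomputed on all measurements, attains the oracle rate below an explicit threshold $m_{\rm cv}$. The bound has no logarithmic factor.
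- We prove that the threshold is sharp, including its constant, and we find the exponent of the failure above it. When the sampling error dominates, $m_{\rm cv}\asymp d^2/\log d$.
- We prove that validating least-squares refits, an idea that goes back to the relaxed Lasso [14], removes the failure throughout the compressive regime.

### B. Organization

Section II describes the model and the estimator. Section III states the two tuning rules. Section IV contains the results, and Section V discusses their scope. All proofs are in the appendices.

### C. Notation

Limits are taken as $d\to\infty$, and $\ell=\log d$. The abbreviation w.h.p. means with probability tending to one. The letters $c,C$ denote positive constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $Z$ is a standard normal variable.

Matrix entries are counted on or above the diagonal. The number of nonzero entries of $\boldsymbol\Sigma^*$ is $s\ge d$. For an estimate, FP is the number of false nonzero entries and FN is the number of missed entries.

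## II. Preliminaries

### A. The Measurement Model

We observe the pairs $(\boldsymbol a_i,y_i)$, where

$$y_i=\boldsymbol a_i^\top\mathbf S\boldsymbol a_i+\eta_i\quad(1\le i\le m),\qquad \mathbf S=\frac1n\sum_{q=1}^n\boldsymbol x_q\boldsymbol x_q^\top. \tag{1}$$

The variables $\boldsymbol x_q\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma^*)$, $\boldsymbol a_i\sim\mathcal N(\mathbf 0,\mathbf I)$ and $\eta_i\sim\mathcal N(0,\sigma^2)$ are independent, and $\sigma=0$ is allowed. We fix the scale by $\operatorname{tr}\boldsymbol\Sigma^*=d$. With $\mathbf E=\mathbf S-\boldsymbol\Sigma^*$, the effective noise is $\xi_i=\boldsymbol a_i^\top\mathbf E\boldsymbol a_i+\eta_i$. Its variance is asymptotic to

$$\nu^2=2d^2/n+\sigma^2. \tag{2}$$

### B. The Estimator

For a set $\mathcal T$ of measurements, the problem proposed in [1] is

$$\min_{\boldsymbol\Sigma\succ\mathbf 0}\ \frac1{2|\mathcal T|}\sum_{i\in\mathcal T}(y_i-\boldsymbol a_i^\top\boldsymbol\Sigma\boldsymbol a_i)^2-\tau\log\det\boldsymbol\Sigma+\sum_{j,k}p_\lambda(|\Sigma_{jk}|). \tag{3}$$

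We treat two penalties and attach a constant $\chi$ to each.

- MCP: $p_\lambda'(x)=(\lambda-x/b)_+$ with $b>1/2$, and $\chi=2b/(2b-1)$.
- SCAD: $p_\lambda'(x)=\min\{\lambda,(b\lambda-x)_+/(b-1)\}$ with $b>2$, and $\chi=1$.

The multistage algorithm starts at $\mathbf I$. Each stage replaces the penalty by $\sum p'_\lambda(|\Sigma^-_{jk}|)|\Sigma_{jk}|$, where $\boldsymbol\Sigma^-$ is the previous iterate, and solves the resulting convex problem exactly.

The *fit* on $\mathcal T$ is any limit point of these iterates, chosen using only the data in $\mathcal T$. It exists because the sublevel sets of (3) are compact once the sensing vectors span $\mathbb R^d$. Passing to the limit in the majorization inequality shows that it minimizes its own surrogate. It is therefore a stationary point of (3).

## III. Tuning Algorithms

Fix $K\ge2$, split the measurements into $K$ equal folds, and let $\mathcal G$ be a grid of pairs $(\lambda,\tau)$. The first rule is ordinary cross-validation, excluding fits with more parameters than measurements.

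> **Algorithm 1: Cross-validation.**
> 1. For each grid point and each fold, compute the fit on the other folds.
> 2. Discard a grid point if one of its fits has more than $m$ nonzero entries.
> 3. Select the remaining point $(\widehat\lambda,\widehat\tau)$ with the least total squared prediction error on the held-out folds.
> 4. Output the fit $\widehat{\boldsymbol\Sigma}^{\rm cv}$ on all $m$ measurements at $(\widehat\lambda,\widehat\tau)$.

The second rule uses the penalized fits only to propose supports. It takes a small constant $\epsilon_1>0$.

> **Algorithm 2: Cross-validation of refits.**
> 1. Compute the training fits as above. Discard a grid point if one of its fits has more than $md^{-\epsilon_1}$ nonzero entries.
> 2. Replace each fit by the unpenalized least-squares solution on its support, using the same training measurements.
> 3. Select the grid point whose refits have the least total validation error.
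> 4. Output the average $\widehat{\boldsymbol\Sigma}^{\rm re}$ of its $K$ refits.

## IV. Statistical Theory

### A. Assumptions

**Assumption 1.** *For constants $\kappa\ge1$ and $\epsilon_0>0$, the eigenvalues of $\boldsymbol\Sigma^*$ lie in $[1/\kappa,\kappa]$, $\nu=O(1)$, and $sd^{\epsilon_0}\le m=o(d^2)$.*

**Assumption 2.** *Every nonzero entry of $\boldsymbol\Sigma^*$ has modulus at least $(8b+3)\nu\sqrt{\ell/m}$.*

**Assumption 3.** *The grid is deterministic and has $d^{o(1)}$ points. Uniformly on it, $0<\tau\le C/\sqrt{mn}$ and $0<\lambda=o((s\ell)^{-1/2})$. For each fixed $a\in(0,7]$, some grid point has $\lambda=(a+o(1))\nu\sqrt{\ell/m}$.*

Assumption 2 is the usual minimum signal condition, and the bound on $\tau$ is that of [1]. If $n$ is polynomial in $d$, a geometric grid of ratio $1+1/\ell$ from $\lambda=1/\sqrt{mn}$ to $\lambda=\ell/\sqrt m$ qualifies. This grid requires no knowledge of $s$, $\sigma$ or $\boldsymbol\Sigma^*$.

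**Definition 4.** Put $v_{jk}=\Sigma^*_{jj}\Sigma^*_{kk}$ and

$$\Psi(w)=w\,\frac{\sum_{j,k}v_{jk}\exp(wv_{jk}/2)}{\sum_{j,k}\exp(wv_{jk}/2)}.$$

Let $\omega>0$ solve $\Psi(\omega)=\chi$. The *cross-validation threshold* is

$$m_{\rm cv}=\frac\omega8\Big(\frac K{K-1}\Big)^2\frac{2d^2+n\sigma^2}{\log(d^2/s)}. \tag{4}$$

The ratio $\Psi(w)/w$ is nondecreasing and lies in $[1,\kappa^2]$. Hence $\omega$ is unique and lies in $[\chi/\kappa^2,\chi]$. If all variances are equal, then $\omega=\chi$.

### B. Statistical Guarantees and Consequences

We first identify the benchmark. Let $\widehat{\boldsymbol\Sigma}^O$ be the least-squares estimator on the true support.

**Proposition 5.** *Under Assumption 1, $\|\widehat{\boldsymbol\Sigma}^O-\boldsymbol\Sigma^*\|_{\mathsf F}^2=(\tfrac12+o_p(1))\,s\nu^2/m$.*

The squared oracle rate is stated in [1] as $s/(mn)$. That expression omits the factor $d^2$ in (2), so we take $s\nu^2/m$ as the oracle rate. Our proofs use no theorem of [1].

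**Theorem 6 (Sharp Threshold).** *Suppose that Assumptions 1–3 hold.*

*(a) If $\limsup m/m_{\rm cv}<1$, then w.h.p.*

$$\|\widehat{\boldsymbol\Sigma}^{\rm cv}-\boldsymbol\Sigma^*\|_{\mathsf F}^2\le C\,\frac{s\nu^2}m,\qquad {\rm FP}+{\rm FN}=o(s).$$

*(b) If $\liminf m/m_{\rm cv}>1$, then*

$${\rm FP}=s\,(d^2/s)^{1-m_{\rm cv}/m+o_p(1)}, \tag{5}$$

$$\|\widehat{\boldsymbol\Sigma}^{\rm cv}-\boldsymbol\Sigma^*\|_{\mathsf F}^2\ge\frac{s\nu^2}m\,(d^2/s)^{1-m_{\rm cv}/m+o_p(1)}. \tag{6}$$

*If also $m=O(m_{\rm cv})$, then equality holds in (6), and*

$$\widehat\lambda=(1+o_p(1))\,\frac K{K-1}\cdot\frac{\sqrt{\omega n}\,\nu^2}{2m}.$$

In the last regime, the selected penalty decreases like $1/m$. The noise that it must suppress decreases only like $1/\sqrt m$.

**Corollary 7.** *Use MCP with $b=2$ and five folds, as in [1]. Suppose that Assumptions 1–3 hold with unit variances, $s=O(d)$ and $\sigma=0$. Then*

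$$m_{\rm cv}\sim\frac{25}{48}\cdot\frac{d^2}{\log d}.$$

*Cross-validation attains the oracle rate at $m=0.99\,m_{\rm cv}$. At $m=2m_{\rm cv}$, its squared error is $d^{1/2+o_p(1)}$ times the oracle rate.*

**Remark 8.** The following heuristic explains the threshold when the variances are equal. Measure each entry in units of its standard error, so that $\lambda$ becomes a level $t$ and an entry of $\mathbf E$ has a small variance $\delta$. The score of a false entry exceeds $t$ by an approximately exponential amount $X$ of mean $1/t$, and its fitted value is $\chi X$.

This entry adds $\mathbb E(\chi X)^2=2\chi^2/t^2$ to the validation error. Given that it was selected, however, the corresponding entry of $\mathbf E$ has mean about $\delta t$. Matching it subtracts $2\chi\delta$. False entries are therefore rewarded once $\delta t^2>\chi$, and the relevant levels have $t^2\asymp\log d$.

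The cost $2\chi^2/t^2$ is small because the thresholding rule is continuous. After refitting, the cost is of order $t^2$.

**Theorem 9 (Refitting).** *Suppose that Assumptions 1–3 hold and $0<\epsilon_1<\epsilon_0$. Whatever the ratio $m/m_{\rm cv}$, w.h.p.*

$$\|\widehat{\boldsymbol\Sigma}^{\rm re}-\boldsymbol\Sigma^*\|_{\mathsf F}^2\le C\,\frac{s\nu^2}m,\qquad {\rm FP}+{\rm FN}=o(s).$$

The error tends to zero, so the output is positive definite w.h.p.

## V. Discussion

### A. Shorter Data Streams

The condition $\nu=O(1)$ requires $n\gtrsim d^2$. Its role is to keep the barrier negligible. Suppose that the barrier and the constraint $\boldsymbol\Sigma\succ\mathbf 0$ are removed from (3), and that the stages have limit points. Theorems 6 and 9 then hold with $n\ge\log d$ in place of $\nu=O(1)$, and with $b\lambda\le\min_j\Sigma^*_{jj}$ as the upper limit on the grid. The proofs are the same, with the vector $\boldsymbol\beta$ below equal to zero. We do not determine the threshold when positive definiteness is an active constraint.

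### B. Scope

The results are asymptotic, and they assume Gaussian data and exactly solved stages. The simulations in [1] use much smaller $n$ than Assumption 1 requires, and we make no claim about them. No numerical experiments are reported here.

## VI. Conclusion

Cross-validation over quadratic measurements attains the oracle rate up to the threshold (4) and loses a power of the dimension beyond it. The failure comes from the shared sampling error together with the continuity of the thresholding rule. Refitting before validation removes it.

## Appendix A: Technical Lemmata

### A. The Normalized Problem

Let $e$ range over the pairs $(j,k)$ with $j\le k$ and one extra index $0$. Let $\mathcal O$ be the set of off-diagonal pairs and $\mathcal D$ its complement. Let $\mathcal N\subseteq\mathcal O$ be the set of pairs with $\Sigma^*_{jk}=0$, and let $\mathcal S$ be the set of the $s+1$ other indices.

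The functions $\phi_0=1$, $\phi_{jj}=(a_j^2-1)/\sqrt2$ and $\phi_{jk}=a_ja_k$ are orthonormal under $\mathcal N(\mathbf 0,\mathbf I)$. For symmetric $\mathbf D$, we have $\boldsymbol a^\top\mathbf D\boldsymbol a=\langle[\mathbf D],\boldsymbol\phi(\boldsymbol a)\rangle$, where

$$[\mathbf D]_0=\operatorname{tr}\mathbf D,\qquad[\mathbf D]_{jj}=\sqrt2D_{jj},\qquad[\mathbf D]_{jk}=2D_{jk}.$$

The vectors $[\mathbf D]$ form a hyperplane $\mathcal V$, which contains the coordinate directions in $\mathcal O$.

Let $\mathcal T$ be a training set or the full set, and put $\bar m=|\mathcal T|$. Define $\hat\nu^2=\|[\mathbf E]\|^2+\sigma^2=\mathbb E(\xi_i^2\mid\mathbf S)$, $\theta=\hat\nu/\sqrt{\bar m}$, and

$$t=\frac\lambda\theta,\qquad \boldsymbol u=\frac{[\boldsymbol\Sigma-\boldsymbol\Sigma^*]}\theta,\qquad \boldsymbol u^*=\frac{[\boldsymbol\Sigma^*]}\theta,\qquad \boldsymbol\mu=\frac{[\mathbf E]}\theta,$$

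$$\boldsymbol z=\frac1{\bar m\theta}\sum_{i\in\mathcal T}\xi_i\boldsymbol\phi(\boldsymbol a_i),\qquad \mathbf H=\frac1{\bar m}\sum_{i\in\mathcal T}\boldsymbol\phi(\boldsymbol a_i)\boldsymbol\phi(\boldsymbol a_i)^\top.$$

Then $\mathbb E(\boldsymbol z\mid\mathbf S)=\boldsymbol\mu$. Also $\|\boldsymbol\Sigma-\boldsymbol\Sigma^*\|_{\mathsf F}^2=\theta^2\|\boldsymbol u_{-0}\|^2/2$, where $\boldsymbol u_{-0}$ omits the index $0$.

After division by $\theta^2$, the loss in (3) is $\frac12\boldsymbol u^\top\mathbf H\boldsymbol u-\langle\boldsymbol z,\boldsymbol u\rangle$ plus a constant. Stationarity reads

$$\boldsymbol z-\mathbf H\boldsymbol u+\boldsymbol\beta-\boldsymbol g\perp\mathcal V. \tag{7}$$

Here $\boldsymbol g$ is a subgradient of the normalized penalty, so $g_0=0$ and $|g_e|\le t$. Subgradients at two points satisfy

$$\langle\boldsymbol g-\boldsymbol g',\boldsymbol u-\boldsymbol u'\rangle\ge-\vartheta\|\boldsymbol u-\boldsymbol u'\|^2,$$

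with $\vartheta=1/(2b)$ for MCP and $\vartheta=1/(2b-2)$ for SCAD. In both cases $\vartheta<1$.

The barrier vector is defined by $\beta_0=0$ and $\langle\boldsymbol\beta,[\mathbf D]\rangle=(\tau/\theta)\langle\boldsymbol\Sigma^{-1},\mathbf D\rangle$. Since $\tau/\theta\le C/d$ and $\log\det$ is concave, for large $d$,

$$\langle\boldsymbol\beta,\boldsymbol u\rangle\le\|\boldsymbol u\|\ \text{ always},\qquad\|\boldsymbol\beta\|\le\tfrac12\ \text{ if }\|\boldsymbol\Sigma-\boldsymbol\Sigma^*\|_{\mathsf F}\le\tfrac1{2\kappa}. \tag{8}$$

Let $T_t$ be the proximal map of the normalized off-diagonal penalty. It is odd, nondecreasing, Lipschitz, and jointly homogeneous in $(t,x)$. It vanishes exactly on $[-t,t]$, equals $\chi(x-t)$ on an interval $[t,(1+c)t]$, and equals $x$ for $x\ge2bt$. Moreover, $|T_t(x)|\le|x|$ and $|T_t(x)-x|\le t$. By (7),

$$u^*_e+u_e=T_t(u^*_e+z_e+r_e)\quad(e\in\mathcal O),\qquad\boldsymbol r=(\mathbf I-\mathbf H)\boldsymbol u+\boldsymbol\beta. \tag{9}$$

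### B. Concentration Inequalities

Put $G_e=\sqrt nE_{jk}$ and $\delta=4\bar m/(n\hat\nu^2)$, so that $\mu_e=\sqrt\delta\,G_e$ on $\mathcal O$.

**Lemma 10.** *For every continuous $f$ of at most exponential growth,*

$$\frac1{|\mathcal N|}\sum_{e\in\mathcal N}f(G_e)-\frac1{d^2}\sum_{j,k}\mathbb Ef(\sqrt{v_{jk}}Z)\to0\quad\text{in probability}. \tag{10}$$

*W.h.p., $\hat\nu=(1+o(1))\nu$, $\delta\le Cm/d^2$, and*

$$\max_{e\ne0}|\mu_e|\le C\sqrt{\delta\ell},\qquad\|\boldsymbol\mu_{\mathcal S}\|^2=o(s),\qquad\|\boldsymbol\mu_J\|^2\le C\delta k\log^2\frac{3d^2}k \tag{11}$$

*for all $J\subseteq\mathcal N$ with $|J|\le k\le d^2$.*

*Proof:* For $e\in\mathcal N$, we have $\mathbb E\exp(wG_e)=(1-w^2v_{jk}/n)^{-n/2}$. This gives convergence of the means in (10) and bounded second moments. Two variables $G_e,G_{e'}$ are independent unless a nonzero entry of $\boldsymbol\Sigma^*$ joins an index of $e$ to an index of $e'$. There are $O(sd^2)=o(d^4)$ such pairs, so Chebyshev's inequality proves (10).

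Next, $\mathbb E\|[\mathbf E]_{\mathcal S}\|^2\le Cs/n$. Together with (10) for $f(x)=x^2$, this gives the claims on $\hat\nu$, $\delta$ and $\boldsymbol\mu_{\mathcal S}$. Bernstein's inequality gives $\max|G_e|\le C\sqrt\ell$. By (10) for $f(x)=\exp|x|$, the $i$th largest $|G_e|$ on $\mathcal N$ is at most $\log(Cd^2/i)$. Summing squares gives the last bound. ∎

From now on, we condition on $\mathbf S$ and treat these conclusions as deterministic. This is justified by passing to almost surely convergent subsequences.

We will use Gaussian hypercontractivity, which gives $\|P\|_{L^q}\le(q-1)^{j/2}\|P\|_{L^2}$ for $q\ge2$ and polynomials $P$ of degree $j$. We will also use Zaitsev's theorem [15, Theorem 1.1], in a second-moment argument like that of [16]. Let $W$ be a sum of independent centered vectors in $\mathbb R^2$ of norm at most $B$, and let $W'$ be centered Gaussian with the same covariance. The theorem states that

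$$\mathbb P(W\in A)\le\mathbb P(W'\in A^h)+C\exp(-ch/B)$$

for every Borel set $A$ with $h$-neighborhood $A^h$, and that the same holds with $W,W'$ exchanged.

**Lemma 11.** *Let $f_e:\mathbb R\to[0,\ell^2]$, $e\ne0$, be deterministic monotone functions, and put $M=\sum_e\mathbb Ef_e(\mu_e+Z)$. With probability $1-O(d^{-1/10})$,*

$$\sum_ef_e(z_e)=M+O\big(d^{-1/10}(M+d)\big). \tag{12}$$

*Moreover, w.h.p., $\max_{e\ne0}|z_e|\le3\sqrt\ell$, $z_0^2=o(s)$ and $\|\boldsymbol z_{\mathcal S}\|^2=(1+o(1))s$.*

*Proof:* Fix distinct nonzero indices $e,e'$. Split $\xi=\xi'+\xi''$, where $\xi''$ collects the terms of $\boldsymbol a^\top\mathbf E\boldsymbol a$ involving an index of $e$ or $e'$. Then $\xi'$ is independent of $(\phi_e,\phi_{e'})$, and $\mathbb E\xi''^2\le Cd\ell/n\le C\hat\nu^2\ell/d$.

By hypercontractivity, the vector $\xi(\phi_e,\phi_{e'})/\hat\nu$ has covariance $\mathbf I_2+O(\sqrt{\ell/d})$. Its norm exceeds $\ell^3$ with probability at most $\exp(-c\ell^{3/2})$. Truncation at that level therefore changes its mean and covariance by less than any power of $1/d$.

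Apply Zaitsev's theorem with $B=2\ell^3/\sqrt{\bar m}$ and $h=d^{-2/5}$. Replacing the Gaussian covariance by $\mathbf I_2$ costs a further displacement $h$, outside an event of negligible probability. Moving the endpoint of a half-line by $O(h)$ multiplies its Gaussian probability by $1+O(h\sqrt\ell)$, up to an additive $d^{-20}$. Thus, if $A$ and $A'$ are half-lines or $\mathbb R$,

$$\mathbb P(z_e\in A,z_{e'}\in A')=(1+O(d^{-1/3}))\,\mathbb P(\mu_e+Z\in A)\,\mathbb P(\mu_{e'}+Z\in A')+O(d^{-20}).$$

Integrating over the level sets of the $f_e$ gives

$$\mathbb E\Big(\sum_ef_e(z_e)-M\Big)^2\le C(\ell^2M+d^{-1/3}M^2+1).$$

Chebyshev's inequality proves (12).

The bound on the maximum follows from the half-line estimate, $\max|\mu_e|=o(\sqrt\ell)$ and a union bound. Since $\operatorname{Var}z_0\le1$, (11) gives $z_0^2=o(s)$. Finally, apply (12) to $\min\{x_\pm^2,\ell^2\}$ on $\mathcal S\setminus\{0\}$. ∎

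Define $N(t)=\sum_{e\in\mathcal N}\mathbb P(|\mu_e+Z|>t)$. Gaussian tail estimates give, uniformly for $0\le t\le10\sqrt\ell$,

$$N(t)=d^{2+o(1)}\exp(-t^2/2),\qquad N(t\pm h)\asymp N(t)\ \text{ if }h(1+t+\|\boldsymbol\mu_{\mathcal N}\|_\infty)=O(1). \tag{13}$$

For a training set with held-out fold $\mathcal F$, define

$${\rm val}(\boldsymbol u)=\frac1{\theta^2|\mathcal F|}\sum_{i\in\mathcal F}\Big[\big(\xi_i-\theta\langle\boldsymbol u,\boldsymbol\phi(\boldsymbol a_i)\rangle\big)^2-\xi_i^2\Big].$$

Both algorithms minimize the sum of these scores over the folds.

**Lemma 12.** *If $\boldsymbol u$ depends only on $\mathbf S$ and the training data, then with probability $1-O(d^{-1/5})$,*

$${\rm val}(\boldsymbol u)=\|\boldsymbol u\|^2-2\langle\boldsymbol u,\boldsymbol\mu\rangle+O\big(d^{-2/5}(\|\boldsymbol u\|^2+d)\big). \tag{14}$$

*Proof:* The first two terms are the conditional mean. By hypercontractivity, the conditional variance is at most $C(\|\boldsymbol u\|^4/m+\|\boldsymbol u\|^2)\le C(\|\boldsymbol u\|^2+d)^2/d$. Apply Chebyshev's inequality. ∎

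We use (12) and (14) a bounded number of times per grid point. Since $|\mathcal G|=d^{o(1)}$, all these uses hold simultaneously w.h.p.

### C. Sparse Eigenvalues

**Lemma 13.** *Put $R=\max\{d^2/m,\ell\}$. W.h.p., the following hold for all index sets $J$.*

*(i) If $|J|\le cm\ell^{-6}$, then $\|\mathbf H_{JJ}-\mathbf I\|\le C\ell^3\sqrt{|J|/m}$.*

*(ii) $\|\mathbf H_{JJ}\|\le C(1+\ell^6|J|/m)$.*

*(iii) If $|J|\le3m$, then $\|\mathbf H_{JJ}\|\le R^{1/3}$.*

*Proof:* Condition on the event that all sensing coordinates have modulus at most $10\sqrt\ell$, which holds w.h.p. The coordinates remain independent and symmetric. After shifts and rescalings of size $O(d^{-40})$, the $\phi_e$ form an orthonormal system bounded by $C\ell$.

For an orthonormal system of $p$ functions bounded by $B$, [17, Theorem 12.31] states that $CB^2\varepsilon^{-2}k\log^4p$ independent samples give restricted isometry constant at most $\varepsilon<1$ at order $k$, with probability at least $1-p^{-\log^3p}$. A union bound over $k$ gives (i). Partitioning $J$ into blocks covered by (i) gives (ii).

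Part (ii) implies (iii) when $m\le d^2\ell^{-19}$, so assume the contrary. Let $\|\cdot\|_\star$ be the Euclidean norm of the $3m$ largest entries of a matrix. For $|J|\le3m$,

$$\sqrt{\bar m\|\mathbf H_{JJ}\|}\le\sqrt{\bar m}+\sup_{\|\boldsymbol w\|\le1}\Big\|\sum_iw_i(\boldsymbol a_i\boldsymbol a_i^\top-\mathbf I)\Big\|_\star.$$

By Jensen's inequality, we may replace $\mathbf I$ by $\boldsymbol a_i'\boldsymbol a_i'^\top$ for independent copies $\boldsymbol a_i'$. Rotating each pair by $\pi/4$ then bounds the expected supremum by $2\mathbb E\sup Y(\boldsymbol w)$, where $Y(\boldsymbol w)=\|\sum_iw_i\boldsymbol a_i\boldsymbol a_i'^\top\|_\star$.

Let $W(q,q')$ be the set of $q'$-sparse vectors with $\|\boldsymbol w\|\le1$ and $\|\boldsymbol w\|_\infty^2\le1/q$. Fix such a vector and condition on the matrix $\mathbf A'$ with rows $\boldsymbol a_i'$. Hölder's inequality with the entrywise $8$-norm, followed by Jensen's inequality, gives

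$$\mathbb E(Y(\boldsymbol w)\mid\mathbf A')\le Cm^{3/8}d^{1/8}\max_i\|\boldsymbol a_i'\|_8.$$

The right side has expectation at most $Cm^{3/8}d^{1/4}$. As a function of $(\boldsymbol a_i)$, $Y(\boldsymbol w)$ has Lipschitz constant at most

$$\|\operatorname{diag}(\boldsymbol w)\mathbf A'\|\le q^{-1/2}\max_{|I|=q}\|\mathbf A'_I\|.$$

This bound has expectation at most $C\sqrt{d/q+\log(3m/q)}$.

The set $W(q,q')$ is a union of $\binom{\bar m}{q'}$ symmetric convex bodies. Each has a $\frac12$-net of size $5^{q'}$ in its own norm. Since $Y$ is a seminorm, its supremum is at most twice its maximum over these nets. Gaussian concentration yields

$$\mathbb E\sup_{W(q,q')}Y\le Cm^{3/8}d^{1/4}+C\sqrt{q'\log(3m/q')\,\big(d/q+\log(3m/q)\big)}.$$

Sorting its entries splits any $\boldsymbol w$ into four such vectors, with $(q,q')$ running over consecutive terms of $1,\ d^{2/3},\ d^{4/3},\ m/\ell^2,\ \bar m$, rounded up. Each square root is $O(\sqrt{m\log\ell})$. Hence $\mathbb E\max_J\|\mathbf H_{JJ}\|^{1/2}\le CR^{1/8}$, and Markov's inequality proves (iii). ∎

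## Appendix B: The Fits Along the Grid

We work on the events of Appendix A. Test (7) against $\boldsymbol u$, and use (8) and $g_eu_e\ge0$ on $\mathcal N$. Every fit satisfies

$$\boldsymbol u^\top\mathbf H\boldsymbol u\le C\big(\sqrt{\ell(s+{\rm FP})}+t\sqrt s\big)\|\boldsymbol u\|. \tag{15}$$

Call a level $t$ *sparse* if $N(t)\le m\ell^{-30}$, and *dense* otherwise. Sparse levels tend to infinity uniformly. We compare the fit with the vector $\bar{\boldsymbol u}\in\mathcal V$ defined by

$$\bar u_e=T_t(u_e^*+z_e)-u_e^*\quad(e\in\mathcal O),\qquad\bar{\boldsymbol u}_{\mathcal D}=\mathbf 0.$$

### A. Sparse Levels

**Lemma 14.** *Let $t$ be sparse. Put $k_t=s+N(t)$ and $\varepsilon_t=\ell^5\sqrt{k_t/m}\le\ell^{-9}$. The fit satisfies*

$$\|\boldsymbol u-\bar{\boldsymbol u}\|\le C(\sqrt s+\varepsilon_t\|\bar{\boldsymbol u}\|),\qquad cN(t)-\Delta_t\le{\rm FP}\le CN(t)+\Delta_t,$$

*where $\Delta_t=C(\ell^3\varepsilon_t^2k_t+d^{9/10})$.*

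*Proof:* Put $h=t/\ell$ and $J_0=\{e\in\mathcal N:|z_e|>t-h\}$. This set is empty if $t\ge4\sqrt\ell$. Otherwise (12) and (13) give $|J_0|\le CN(t)+Cd^{9/10}$.

*Step 1: the stages stay bounded.* We adapt the contraction argument of [5], [6] to the small margin $h$. Let $\boldsymbol u^-$ and $\boldsymbol u$ be consecutive iterates. All weights lie in $[0,t]$, and the weight of $e\in\mathcal N$ is at least $t-\vartheta|u_e^-|$. Testing the optimality condition of the stage against $\boldsymbol u$ gives

$$\boldsymbol u^\top\mathbf H\boldsymbol u+h\|\boldsymbol u\|_1\le(\zeta+\vartheta\|\boldsymbol u^-_{\mathcal N}\|)\|\boldsymbol u\|,\qquad\zeta=Ct\sqrt{\ell k_t}. \tag{16}$$

Let $A=2/(1-\vartheta)$, and suppose that $\|\boldsymbol u^-_{\mathcal N}\|\le A\zeta$. This holds initially, since the start is diagonal. By (16), $\|\boldsymbol u\|_1\le C\sqrt k\|\boldsymbol u\|$ with $k=\lceil\ell^3k_t\rceil$. Split $\boldsymbol u$ into blocks of $k$ entries in decreasing order of modulus. Lemma 13(i) gives

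$$|\boldsymbol u^\top(\mathbf H-\mathbf I)\boldsymbol u|\le\varepsilon_t\big(\|\boldsymbol u\|+\|\boldsymbol u\|_1/\sqrt k\big)^2=o(\|\boldsymbol u\|^2).$$

Hence $\|\boldsymbol u\|\le(1+o(1))(1+\vartheta A)\zeta\le A\zeta$, because $1+\vartheta A=A-1$. By induction and passage to the limit, the fit has $\|\boldsymbol u\|^2+\boldsymbol u^\top\mathbf H\boldsymbol u\le C\zeta^2$.

We also have $\theta\zeta\to0$. Indeed, $\lambda\sqrt{\ell s}\to0$, and $N(t)\ge1$ forces $t\le3\sqrt\ell$, in which case $\lambda\sqrt{\ell N(t)}\le C\nu\ell^{-14}$. Thus $\|\boldsymbol\beta\|\le\frac12$ by (8).

*Step 2: the support.* By (9), a false entry outside $J_0$ has $|r_e|\ge h$. For $|J|\le m\ell^{-7}$,

$$\|\boldsymbol r_J\|\le\|\boldsymbol u\|+\|\mathbf H_{JJ}\|^{1/2}(\boldsymbol u^\top\mathbf H\boldsymbol u)^{1/2}+\tfrac12\le C\zeta.$$

Since $\zeta^2/h^2=C\ell^3k_t=o(m\ell^{-7})$, there are at most $C\ell^3k_t$ such entries.

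Now take $J=\mathcal S\cup J_0\cup\operatorname{supp}\boldsymbol u$. Lemma 13(i) improves the bound to $\|\boldsymbol r_J\|\le\varepsilon_t\|\boldsymbol u\|+\frac12$. At most $\Delta_t$ indices of $J$ therefore have $|r_e|\ge h$. Apart from these, every false entry lies in $J_0$, and every $e\in\mathcal N$ with $|z_e|>t+h$ is a false entry. The bounds on FP follow from (12) and (13).

*Step 3: comparison.* Let $\bar{\boldsymbol g}$ equal $\boldsymbol z-\bar{\boldsymbol u}$ on $\mathcal O$ and zero on $\mathcal D$. Since $\Sigma^*_{jj}\ge b\lambda$, it is a subgradient of the penalty at $\bar{\boldsymbol u}$. Testing (7) against $\boldsymbol w=\boldsymbol u-\bar{\boldsymbol u}$ gives

$$(1-\vartheta)\|\boldsymbol w\|^2\le\|\boldsymbol w\|^2+\langle\boldsymbol g-\bar{\boldsymbol g},\boldsymbol w\rangle=\langle\boldsymbol z_{\mathcal D}+\boldsymbol r_J,\boldsymbol w\rangle\le(C\sqrt s+\varepsilon_t\|\boldsymbol u\|)\|\boldsymbol w\|.$$

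Substituting $\|\boldsymbol u\|\le\|\bar{\boldsymbol u}\|+\|\boldsymbol w\|$ completes the proof. ∎

In particular, ${\rm FP}\le Ck_t$. By (11) and (14), every sparse level satisfies

$${\rm val}(\boldsymbol u)\ge-C\ell\,(s+N(t)). \tag{17}$$

**Lemma 15.** *Suppose that $s\ell^{10}\le N(t)\le m\ell^{-30}$, and put $U=2\chi^2N(t)/t^2$. Assume either (i) $\delta\ell=O(1)$, or (ii) $\delta\ell\to\infty$ and $t\asymp\sqrt\ell$. Then $\|\boldsymbol u\|^2$ and $\|\boldsymbol u_{\mathcal N}\|^2$ both equal $(1+o(1))U$. On a training set, uniformly over such grid points,*

$$\frac{{\rm val}(\boldsymbol u)}U=1-\frac{\Psi(\delta t^2)}\chi+o(1)\ \text{ in case (i)},\qquad\frac{{\rm val}(\boldsymbol u)}U\to-\infty\ \text{ in case (ii)}.$$

*Proof:* In both cases $t\to\infty$, $t\le3\sqrt\ell$ and $\|\boldsymbol\mu_{\mathcal N}\|_\infty=o(t)$. Let $\varphi$ be the standard normal density. Gaussian tail integration gives, uniformly on $\mathcal N$,

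$$\mathbb P(\mu_e+Z>t)\sim\frac{\varphi(t-\mu_e)}t,\qquad\mathbb E\,T_t(\mu_e+Z)_+^j\sim\frac{j!\,\chi^j\varphi(t-\mu_e)}{t^{j+1}}\quad(j=1,2).$$

The lower tail is symmetric. Apply (12) to the monotone functions $(T_t)_\pm^2$ and $(\mu_eT_t)_\pm$. Truncating them at $\ell^2$ changes no observed value and changes the means negligibly. With $\pi_e=\exp(-\mu_e^2/2)\cosh(t\mu_e)$, we obtain $\|\bar{\boldsymbol u}_{\mathcal N}\|^2\sim U$ and

$$2\langle\bar{\boldsymbol u}_{\mathcal N},\boldsymbol\mu\rangle=\frac U\chi\,(Q+o(1)),\qquad Q=\frac{\sum_{\mathcal N}\pi_e\,t|\mu_e|\,\big(\tanh(t|\mu_e|)+o(1)\big)}{\sum_{\mathcal N}\pi_e}.$$

Since $\|\bar{\boldsymbol u}_{\mathcal S}\|\le C\sqrt{s\ell}$, Lemma 14 gives $\|\boldsymbol u-\bar{\boldsymbol u}_{\mathcal N}\|\le C\ell^{-4}\sqrt U$. This proves the claims on the norms. The difference has $O(N(t))$ nonzero entries, and $\boldsymbol\mu$ has norm at most $C\ell\sqrt U$ on its support. By (14), ${\rm val}(\boldsymbol u)/U=1-Q/\chi+o(1)$.

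In case (i), $t\mu_e=wG_e$, where $w=t\sqrt\delta$ is bounded. The factors $\exp(-\delta G_e^2/2)$ can be removed, because they differ from one by at most $\delta G_e^2$ and $\delta\to0$. We have

$$\mathbb E\cosh(w\sqrt vZ)=\exp(w^2v/2),\qquad\mathbb E\big[w\sqrt vZ\sinh(w\sqrt vZ)\big]=w^2v\exp(w^2v/2).$$

Thus (10) gives $Q=\Psi(w^2)+o(1)$. The convergence is uniform for bounded $w$, since both empirical sums are monotone in $w$ and their Gaussian counterparts are equicontinuous.

In case (ii), fix $B$. By (10), only $o(d^2)$ indices have $t|\mu_e|\le B$, and each has weight at most $\cosh B$. Every weight is at least $1/2$. These indices therefore carry a vanishing share of the total weight, so $Q\to\infty$. ∎

### B. Dense Levels

**Lemma 16.** *Suppose that $\delta\ell=O(1)$ and $t$ is dense. If a training fit has at most $m$ nonzero entries, then ${\rm val}(\boldsymbol u)\ge m\ell^{-44}$.*

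*Proof:* Here $\|\boldsymbol\mu_{\mathcal N}\|_\infty\le C$ and $\delta\le C/R$. The inequality $N(t)>m\ell^{-30}$ implies $t^2\le C\log R$. Put

$$h=\frac1{1+t},\qquad k=\max\{{\rm FP},m\ell^{-30}\},\qquad\rho^+=\min\{R^{1/3},C\ell^6\}.$$

We claim that

$$\|\boldsymbol u\|^2\ge\frac{ck}{(\rho^+)^2\log R}. \tag{18}$$

If $\|\boldsymbol\Sigma-\boldsymbol\Sigma^*\|_{\mathsf F}>1/(2\kappa)$, then $\|\boldsymbol u\|^2\ge cm$ and (18) holds. Otherwise $\|\boldsymbol\beta\|\le\frac12$.

Let $J_\pm=\{e\in\mathcal N:|z_e|>t\pm h\}$. By (12) and (13), $|J_-|\le C|J_+|$ and $|J_+|\ge cm\ell^{-30}$. The inequality

$$|u_e|+|(\mathbf H\boldsymbol u)_e|+|\beta_e|\ge h$$

holds on $J_+$ by (7), and at every false entry outside $J_-$ by (9). It therefore holds at $\max\{|J_+|,{\rm FP}-C|J_+|\}\ge ck$ indices or more. Choose $\lceil ck\rceil\le m$ of them. Their union with $\operatorname{supp}\boldsymbol u$ has size at most $3m$, so Lemma 13 gives $h\sqrt{ck}\le(1+\rho^+)\|\boldsymbol u\|+\frac12$. This proves (18).

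From (18), $\|\boldsymbol u\|^2\ge cm\ell^{-43}$, which is much larger than $s$. By (11),

$$\frac{\|\boldsymbol\mu_{\operatorname{supp}\boldsymbol u}\|^2}{\|\boldsymbol u\|^2}\le o(1)+CR^{-1/3}\log^3R\to0.$$

Now (14) gives ${\rm val}(\boldsymbol u)=(1+o(1))\|\boldsymbol u\|^2$. ∎

## Appendix C: Proof of Statistical Theory

### A. Proof of Proposition 5

Let $\boldsymbol\Pi$ project onto the vectors of $\mathcal V$ supported in $\mathcal S$. The normal equations give $\boldsymbol u=\boldsymbol\Pi\boldsymbol z+\boldsymbol\Pi(\mathbf I-\mathbf H)\boldsymbol u$. The last term has norm $o(\|\boldsymbol u\|)$ by Lemma 13(i).

The difference $\boldsymbol z_{\mathcal S}-\boldsymbol\Pi\boldsymbol z$ is the component of $\boldsymbol z$ along the unit normal of $\mathcal V$. It has mean zero, because $\boldsymbol\mu\in\mathcal V$, and bounded variance. Thus $\|\boldsymbol u-\boldsymbol z_{\mathcal S}\|=o_p(\sqrt s)$, and Lemma 11 gives $\|\boldsymbol u_{-0}\|^2=(1+o_p(1))s$. ∎

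### B. Proof of Theorem 6

Put $\varrho=1-1/K$ and $L=\log(d^2/s)\in[\epsilon_0\ell,\ell]$. By passing to subsequences, assume that $L/\ell$ converges and that $m/m_{\rm cv}\to\gamma\in[0,\infty]$. Unprimed quantities refer to training sets and primed quantities to the full set, so $t'=t/\sqrt\varrho$. Define

$$t_*^2=\omega/\delta=(1+o(1))\,2\varrho L\,m_{\rm cv}/m.$$

Note that $\delta\ell=O(1)$ exactly when $\gamma<\infty$. Fix a small $\epsilon>0$.

*A reference point.* Choose a grid point with penalty $\lambda^\circ$ and training level in $[4\sqrt\ell,5\sqrt\ell]$. By Assumption 2, $|u^*_e|\ge2bt+3\sqrt\ell$ on $\mathcal S\cap\mathcal O$ whenever $\lambda\le\lambda^\circ$. This holds on the training sets and on the full set, and it implies $\bar u_e=z_e$ there. At $\lambda^\circ$ we also have $\bar{\boldsymbol u}_{\mathcal N}=\mathbf 0$. Lemmas 12 and 14 then give, on every fold,

$$\|\boldsymbol u\|^2\le Cs,\qquad{\rm FP}\le sd^{-c},\qquad{\rm val}(\boldsymbol u)\le Cs. \tag{19}$$

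*Small levels are rejected when $\gamma<\infty$.* Let $t^2\le(1-\epsilon)\min\{t_*^2,2L\}$. Then $N(t)\ge sd^c$ by (13). If $t$ is dense, the point is discarded or Lemma 16 applies. If $t$ is sparse, then $\Psi(\delta t^2)\le(1-\epsilon)\chi$, and Lemma 15 gives ${\rm val}\ge\epsilon U/2$. In both cases the scores exceed those in (19). The selected level therefore satisfies

$$\widehat t^{\,2}>(1-\epsilon)\min\{t_*^2,2L\}. \tag{20}$$

*Case $\gamma<1$.* For small $\epsilon$, (20) gives $\widehat t'^{\,2}\ge2(1+c)L$. Thus $N'(\widehat t')\le sd^{-c}$. By Lemma 14 and (12), the full fit has ${\rm FP}=o(s)$, and $\|\bar{\boldsymbol u}'_{\mathcal N}\|^2=o(s)$.

We next show that $\|\bar{\boldsymbol u}'_{\mathcal S}\|\le C\sqrt s$. This is immediate if $\widehat\lambda\le\lambda^\circ$, so suppose that $\widehat\lambda>\lambda^\circ$. By (19), some fold has ${\rm val}(\boldsymbol u)\le Cs$ at the selected point. Its fit has at most $sd^{-c}$ false entries, so $\|\boldsymbol\mu_{\operatorname{supp}\boldsymbol u}\|^2=o(s)$. Then (14) gives $\|\boldsymbol u\|\le C\sqrt s$, and Lemma 14 gives $\|\bar{\boldsymbol u}\|\le C\sqrt s$. Since $T_t$ is Lipschitz,

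$$\|T_{\widehat t}(\boldsymbol u^*_{\mathcal O})-\boldsymbol u^*_{\mathcal O}\|\le\|\bar{\boldsymbol u}\|+C\|\boldsymbol z_{\mathcal S}\|\le C\sqrt s.$$

By homogeneity, the same bound holds on the full set. The Lipschitz property then gives $\|\bar{\boldsymbol u}'_{\mathcal S}\|\le C\sqrt s$.

Lemma 14 now yields $\|\boldsymbol u'\|^2\le Cs$. Each missed entry contributes at least $\ell$ to $\|\boldsymbol u'\|^2$, so ${\rm FN}=O(s/\ell)$. This proves (a).

*Case $1<\gamma<\infty$.* Here $m\gtrsim d^2/\ell$ and $t_*^2\sim2\varrho L/\gamma$. Take a grid point with $t^2=(1+\epsilon+o(1))t_*^2$. For small $\epsilon$, it has $sd^c\le N(t)\le d^{2-c}$, and it is not discarded. Lemma 15 gives

$${\rm val}\le-\epsilon U/2=-d^{2+o(1)}\exp\big(-(1+\epsilon)t_*^2/2\big).$$

By (13) and (17), no level with $t^2\ge(1+2\epsilon)t_*^2$ scores this low. With (20), this proves $\widehat t/t_*\to1$, which is the formula for $\widehat\lambda$. Consequently,

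$$N'(\widehat t')=d^{2+o(1)}\exp(-L/\gamma)=s\,(d^2/s)^{1-1/\gamma+o(1)}.$$

Lemmas 14 and 15, applied to the full set, give (5) and equality in (6).

*Case $\gamma=\infty$.* Take $\epsilon<\epsilon_0/10$. By Lemma 15(ii), a grid point with $t^2\sim\epsilon\ell$ has ${\rm val}\le-d^{2-\epsilon/2+o(1)}$. Then (17) forces $\widehat t^{\,2}\le2\epsilon\ell$, and so $\widehat t'\le2\sqrt{\epsilon\ell}$. We now work on the full set and drop the primes.

We claim that $\|\boldsymbol u_{-0}\|^2\ge d^{2-5\epsilon}$. This is clear if $\|\boldsymbol\Sigma-\boldsymbol\Sigma^*\|_{\mathsf F}>1/(2\kappa)$, so we may assume $\|\boldsymbol\beta\|\le\frac12$.

By (12), at least $d^{2-3\epsilon}$ indices in $\mathcal N$ have $|z_e|>2\sqrt{\epsilon\ell}+1$. At each of them, (7) gives $|(\mathbf H\bold u)_e|\ge\frac12$. Lemma 13(ii) gives $\|\mathbf H\|\le C\ell^7$, so $\|\boldsymbol u\|^2\ge d^{2-4\epsilon}$.

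Next, test (7) against $[\operatorname{diag}(1,0,\dots,0)]$. The coefficient of $u_0$ is $1+o(1)$ in modulus, so $|u_0|\le C\sqrt s+C\ell^7\|\boldsymbol u_{-0}\|$. The claim follows.

If ${\rm FP}\le d^{2-6\epsilon}$, then (15) and Lemma 13(i) give $\|\boldsymbol u\|^2\le C\ell d^{2-6\epsilon}$, a contradiction. Letting $\epsilon\downarrow0$ proves (5) and (6). ∎

Corollary 7 follows by substituting $\omega=\chi=4/3$ and $K=5$ in (4).

### C. Proof of Theorem 9

Consider a training fit $\boldsymbol u$ at a grid point retained by Algorithm 2. Let $F$ be its set of false entries, and put $k=s+|F|\le2md^{-\epsilon_1}$. By (15) and Lemma 13(i),

$$\|\boldsymbol u\|\le C(\sqrt{k\ell}+t\sqrt s).$$

Hence $\theta\|\boldsymbol u\|\to0$ and $\|\boldsymbol\beta\|\le\frac12$.

We first show that $t^2>\epsilon_1\ell/2$. Otherwise, (12) and (13) provide $\lceil md^{-\epsilon_1/2}\rceil$ indices in $\mathcal N$ with $|z_e|>t+1$. At these indices $|(\mathbf H\boldsymbol u)_e|\ge\frac12$. Lemma 13(i) then gives $\|\boldsymbol u\|^2\ge cmd^{-\epsilon_1/2}$, which contradicts the preceding bound.

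By (9), $|z_e+r_e|>t$ on $F$. Lemma 13(i) gives $\|\boldsymbol r_F\|\le Cd^{-\epsilon_1/3}t\sqrt k+\frac12$. Since $t\ge c\sqrt\ell$, it follows that

$$\ell|F|\le C\|\boldsymbol z_F\|^2+o(s).$$

The normalized error $\tilde{\boldsymbol u}$ of the refit is supported in $\mathcal S\cup F$. Its normal equations include $(\mathbf H\tilde{\boldsymbol u})_F=\boldsymbol z_F$, so $\|\boldsymbol z_F\|\le2\|\tilde{\boldsymbol u}\|$. Therefore

$$\ell|F|\le C\|\tilde{\boldsymbol u}\|^2+o(s). \tag{21}$$

Because $m=o(d^2)$, (11) gives $\|\boldsymbol\mu_{\mathcal S\cup F}\|^2=o(s+\ell|F|)=o(s+\|\tilde{\boldsymbol u}\|^2)$. By (14), uniformly over the retained grid points,

$${\rm val}(\tilde{\boldsymbol u})=(1+o(1))\|\tilde{\boldsymbol u}\|^2+o(s). \tag{22}$$

The reference point of (19) is retained, and there $\|\boldsymbol z_{\mathcal S\cup F}\|\le C\sqrt s$. Refitting does not increase the training loss, so

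$$\tfrac12\tilde{\boldsymbol u}^\top\mathbf H\tilde{\boldsymbol u}-\langle\boldsymbol z,\tilde{\boldsymbol u}\rangle\le\tfrac12\boldsymbol u^\top\mathbf H\boldsymbol u-\langle\boldsymbol z,\boldsymbol u\rangle\le Cs.$$

Lemma 13(i) gives $\|\tilde{\boldsymbol u}\|^2\le Cs$ at this point. By (22), the same bound, with a larger constant, holds on every fold at the selected point. It passes to the average by convexity. Finally, (21) gives ${\rm FP}=O(s/\ell)$, and Assumption 2 gives ${\rm FN}=O(s/\ell)$. ∎
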